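# Positive Definite Element Matrices in Variable Metric Methods for Separable Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite matrix can give superlinear convergence in a variable metric method even when the Hessian of the Lagrangian is indefinite. We ask whether, for a separable problem with $r$ subsystems, this matrix can be a sum of positive semi-definite elements that each involve few subsystems. We consider equality constraints, regular solutions, a matrix that is the same on every iteration, and rates that hold uniformly near the solution. If $g\geqslant1$ constraints link the subsystems, then in the worst case one-step superlinear convergence needs an element with all $r$ subsystems, while two-step convergence needs exactly $\min[g+1,\lceil r/2\rceil]$. If instead the constraints follow a graph, and the sizes of the subsystems are unrestricted, then the exact number for two-step convergence is the strict bramble number of the graph. Below these two-step thresholds there are arbitrarily ill-conditioned problems on which no matrix improves the condition number of the projected gradient method by more than a constant factor.

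## 1. Introduction

We study the minimization of a function $F(x)$, $x\in\mathbb R^n$, subject to the constraints
$$c_i(x)=0,\qquad i=1,2,\ldots,m,\tag{1.1}$$
where $m<n$. The variables are divided into $r$ disjoint non-empty groups, called subsystems. The problem is *separable*, which means that $F$ and each $c_i$ are sums of twice continuously differentiable functions of single subsystems.

We let $x^*$ be a Kuhn-Tucker point, $G^*$ be the Hessian of the Lagrangian there, and $N$ be the matrix with columns $\nabla c_i(x^*)$. The columns of $Z$ are a basis of the tangent space $T=\{z:N^Tz=0\}$. We assume throughout that $N$ has rank $m$ and that $Z^TG^*Z$ is positive definite. Thus $G^*$ is block diagonal, but its blocks may be indefinite.

The basic variable metric iteration with unit steps replaces $x$ by $\Psi(x)=x+d$, where $d$ minimizes the function
$$d^T\nabla F(x)+\tfrac12d^TBd\tag{1.2}$$
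subject to the equations
$$c_i(x)+d^T\nabla c_i(x)=0,\qquad i=1,2,\ldots,m.\tag{1.3}$$
Powell [15] gives a condition on the matrices for one-step superlinear convergence, and a weaker one for two-step superlinear convergence. He observes that positive definiteness is compatible with both of them, because of the matrix
$$G^*+\tau NN^T,\tag{1.4}$$
where $\tau$ is large. This matrix, however, couples the subsystems.

In structured calculations one likes to assemble $B$ from small positive semi-definite "elements", as in the partitioned methods of Griewank and Toint [10]. We say that a matrix has *width* $w$ if it is a sum of positive semi-definite matrices, each of which is zero outside the rows and columns of at most $w$ subsystems. This is the block form [18] of the factor width of Boman, Chen, Parekh and Toledo [6]. We ask what width is needed for Powell's observation to remain true, and whether his two rates of convergence need different widths.

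The structure of the constraints is described by a graph $H$ on the vertices $\{1,2,\ldots,r\}$ and an integer $g\geqslant0$. A constraint is *local* if the subsystems that occur in it are pairwise adjacent in $H$. We let $\mathcal P(H,g)$ be the class of problems of the above kind in which at most $g$ constraints are not local. There is no limit on the sizes of the subsystems or on the number of local constraints. We let $w_1(H,g)$ and $w_2(H,g)$ be the least widths such that every problem in the class has a positive definite matrix $B$ of that width which gives one-step and two-step superlinear convergence respectively. Here $B$ is constant, and the rates are uniform in the sense of Section 2.

A *strict bramble* of $H$ is a non-empty family of non-empty connected sets of vertices, any two of which have a common vertex. A set *covers* the bramble if it meets every member. The strict bramble number $\operatorname{sbn}(H)$ is the least integer such that every strict bramble has a cover of at most that size [13], [14]. It is $1$ for a forest and $\lceil r/2\rceil$ for a complete graph. It always lies between $\frac12[\operatorname{tw}(H)+1]$ and $\operatorname{tw}(H)+1$, where $\operatorname{tw}$ denotes tree-width.

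In Section 3 we establish the bound
$$w_2(H,g)\leqslant\min\big[(g+1)\operatorname{sbn}(H),\ \lceil r/2\rceil\big].\tag{1.5}$$
Section 4 shows that equality holds for every graph when $g=0$, for every $g$ when $H$ is a forest, and in some further cases. In all these cases a smaller width can cause convergence that is, up to a constant factor, as slow as when $B=I$. In Section 5 we find that $w_1(H,g)=r$ whenever $g\geqslant1$, and we determine $w_1(H,0)$ to within one. For example, if a single resource constraint links any number of subsystems, then elements on pairs of subsystems give two-step convergence, but one-step convergence may need an element that contains every subsystem. The last section treats objective functions that are not separable, and some limitations of the theory.

The closest earlier work concerns the case when the elements of $B$ are no larger than the elements of the given Hessian. Griewank and Toint [11] and Agler, Helton, McCullough and Rodman [1] relate the existence of positive semi-definite decompositions to chordal sparsity patterns. Verschueren, Zanon, Quirynen and Diehl [17] convexify the blocks of an optimal control problem without changing the reduced Hessian, which corresponds to $w_2(H,0)=1$ for a path. Simply modifying the eigenvalues of each block gives only linear convergence in general [9]. The theorem of Blekherman, Sinn and Velasco [5] on spectrahedral cones that are generated by matrices of rank one, together with [8], can be used to identify the tangent spaces for which width one always suffices. These results do not say how large the elements must be when that case fails, and the exact values that are given here seem to be new.

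## 2. Superlinear Convergence

Let $B$ be symmetric, and positive definite on $T$. We say that $B$ gives one-step or two-step superlinear convergence if
$$\|\Psi(x)-x^*\|=o(\|x-x^*\|)\quad\text{or}\quad\|\Psi(\Psi(x))-x^*\|=o(\|x-x^*\|)\tag{2.1}$$
respectively, as $x\to x^*$. Either condition implies local convergence of the iteration, and an example of Byrd [7] shows that the two rates can differ along an actual sequence of iterates. The following statement is the form that Theorems 2 and 3 of [15] take for a constant matrix. We include a proof because we require the converses too.

**Theorem 1.** The matrix $B$ gives one-step superlinear convergence if and only if
$$Z^T(B-G^*)=0,\tag{2.2}$$
and it gives two-step superlinear convergence if and only if
$$Z^T(B-G^*)Z=0.\tag{2.3}$$

*Proof.* Let $L=F-\sum_i\lambda_i^*c_i$ be the Lagrangian, let $N(x)$ have the columns $\nabla c_i(x)$, and let $e=x-x^*$. The step and its multipliers are defined by the equations
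$$Bd-N(x)(\lambda-\lambda^*)=-\nabla L(x),\qquad N(x)^Td=-c(x).\tag{2.4}$$
The matrix of this system is nonsingular at $x^*$, and the right hand sides are $-G^*e$ and $-N^Te$, apart from terms that are $o(\|e\|)$. Hence we have the expansion
$$\Psi(x)-x^*=Re+o(\|e\|),\qquad R=Z(Z^TBZ)^{-1}Z^T(B-G^*).\tag{2.5}$$
The two conditions (2.1) are therefore $R=0$ and $R^2=0$, and the first of them is equation (2.2).

The range of $R$ is in $T$, and $R$ acts on $T$ as the diagonalizable matrix $I-(Z^TBZ)^{-1}Z^TG^*Z$. Thus $R^2=0$ holds if and only if this matrix is zero, which is equation (2.3). □

When equation (2.3) fails, we measure the quality of $B$ by the ratio $\chi(B)$ of the greatest to the least eigenvalue of $(Z^TBZ)^{-1}Z^TG^*Z$. On a quadratic programming problem with a feasible starting point, the method is steepest descent on $T$ in the metric of $B$. Therefore no fixed step length gives a worst case convergence factor that is less than
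$$[\chi(B)-1]\,/\,[\chi(B)+1].\tag{2.6}$$
If exact line searches are used, there are starting points from which every iteration multiplies $F(x)-F(x^*)$ by the square of this factor (see Akaike [2]). Equation (2.3) implies $\chi(B)=1$, while $\chi(I)$ is the condition number of the projected gradient method.

## 3. The Construction of Element Matrices

Our construction has two stages. Elimination along a tree takes account of the local constraints and leaves at most $g$ negative squares. Then an identity for determinants removes these squares. We describe the second stage first.

Suppose that the quadratic form
$$Q(z)=\|y(z)\|^2-\|\bar y(z)\|^2\tag{3.1}$$
is non-negative on $T$, where $y$ and $\bar y$ are vectors of linear forms, and where $\bar y$ has at most $g$ components. We claim that, on $T$, *the form $Q$ is a sum of squares of linear forms, each of which is a combination of at most $g+1$ components of $y$.*

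Because $\|\bar y(z)\|\leqslant\|y(z)\|$, the map $y(z)\mapsto\bar y(z)$ is well defined on $y(T)$. By extending it by zero on the orthogonal complement, we obtain a matrix $C$ with $\|C\|_2\leqslant1$ such that $\bar y=Cy$ on $T$. Let $\theta_1\geqslant\cdots\geqslant\theta_\nu$ be the positive eigenvalues of $C^TC$, so $\nu\leqslant g$, and put $\theta_0=1$ and $\theta_{\nu+1}=0$. Choose orthonormal eigenvectors for $\theta_1,\ldots,\theta_\nu$, and let the first $j$ of them be the columns of $E_j$. Then we have the convex combination
$$I-C^TC=\sum_{j=0}^{\nu}(\theta_j-\theta_{j+1})(I-E_jE_j^T).\tag{3.2}$$
Further, the Cauchy-Binet formula gives the equation
$$y^T(I-E_jE_j^T)y=\det\big([E_j\ \ y]^T[E_j\ \ y]\big)=\sum_{|J|=j+1}\big(\det[E_j\ \ y]_J\big)^2,\tag{3.3}$$
where $J$ selects rows. Each determinant in the last sum is a linear combination of $j+1$ components of $y$, which proves the claim. The identity (3.3) is classical, and related spectral conditions for small factor width can be found in [4] and [12].

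For the first stage we require a tree whose nodes $t$ carry sets $V_t$ of subsystems, called bags, with the following properties.

(i) For each subsystem, the nodes whose bags contain it form a non-empty subtree.

(ii) With at most $g$ exceptions, the subsystems of each constraint lie in one bag or in the union of two adjacent bags.

**Theorem 2.** If a separable problem has a tree with properties (i) and (ii), then equation (2.3) is satisfied by a matrix
$$B=\epsilon I+\sum_l v_lv_l^T,\tag{3.4}$$
where $\epsilon>0$, and where each vector $v_l$ is zero outside the subsystems of at most $g+1$ bags.

*Proof.* Let $T_0$ be the space of vectors that are orthogonal to the gradients at $x^*$ of the constraints that are not exceptions in (ii). Then $T$ is a subspace of $T_0$ of codimension at most $g$. Let $U_t$ be the space of linear forms on $T_0$ that can be written as $a^Tz$, where $a$ is zero outside the subsystems in $V_t$. Together these spaces span the dual of $T_0$.

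We number the nodes $1,2,\ldots,M$ so that each $t>1$ has a neighbour $\pi(t)<t$, and we show first that
$$Y_t:=U_t\cap(U_1+\cdots+U_{t-1})\subset U_{\pi(t)}.\tag{3.5}$$
The deletion of the edge between $t$ and $\pi(t)$ divides the tree into two parts. Let $V'$ and $V''$ be the unions of the bags in the parts that contain $t$ and $\pi(t)$ respectively. The nodes $1,\ldots,t-1$ are in the second part, and property (i) gives $V'\cap V''\subset V_t\cap V_{\pi(t)}$.

A form in $Y_t$ is represented both by a vector $a'$ that is supported on $V'$ and by a vector $a''$ that is supported on $V''$. The difference $a'-a''$ is a combination of the gradients that define $T_0$. By property (ii), each of these gradients is supported on $V'$, or on $V''$, or on $V_t\cup V_{\pi(t)}$. We absorb the terms of the first two kinds into $a'$ and $a''$, which does not alter the form. Then $a'-a''$ is supported on $V_t\cup V_{\pi(t)}$. A subsystem in $V''\setminus V_{\pi(t)}$ is not in $V'$, so both $a'$ and $a'-a''$ vanish on it. Hence $a''$ is supported on $V_{\pi(t)}$, which proves the inclusion (3.5).

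We put $Y_1=\{0\}$, and we let $\eta_t$ be a vector of forms, possibly empty, that is a basis of a complement of $Y_t$ in $U_t$. The components of $\eta_1,\ldots,\eta_M$ are a basis of the dual of $T_0$. We choose positive numbers $\epsilon$ and $\delta$ so small that the form
$$z^T(G^*-\epsilon I)z-\delta\sum_t\|\eta_t(z)\|^2\tag{3.6}$$
is positive definite on $T$. Because $G^*$ is block diagonal, we may write $z^T(G^*-\epsilon I)z=\sum_tQ_t$ on $T_0$, where $Q_t$ is a quadratic in the forms of $U_t$.

The following operation is applied for $t=M,M-1,\ldots,1$. We express the current $Q_t$ as $\eta_t^TA_t\eta_t+2\eta_t^Tb_t+Q_t'$, where $A_t$ is symmetric, the components of $b_t$ are in $Y_t$, and $Q_t'$ is a quadratic in the forms of $Y_t$. We pick $\delta_t\in(0,\delta)$ so that $\bar A_t=A_t-\delta_tI$ is nonsingular, and we complete the square:
$$Q_t=\delta_t\|\eta_t\|^2+\zeta_t^T\bar A_t\zeta_t+\big(Q_t'-b_t^T\bar A_t^{-1}b_t\big),\qquad\zeta_t=\eta_t+\bar A_t^{-1}b_t.\tag{3.7}$$
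The term in brackets is zero when $t=1$. Otherwise the inclusion (3.5) allows us to transfer it to $Q_{\pi(t)}$.

The components of $\zeta_t$ are in $U_t$. The change from the $\eta_t$ to the $\zeta_t$ is block triangular with a unit diagonal, so the new forms are also a basis. By diagonalizing each $\bar A_t$, we obtain on $T_0$ the equation
$$z^T(G^*-\epsilon I)z-\sum_t\delta_t\|\eta_t(z)\|^2=\|y(z)\|^2-\|\bar y(z)\|^2,\tag{3.8}$$
where the components of $y$ and $\bar y$ are together a basis of the dual of $T_0$, and each of them belongs to some $U_t$.

The left hand side is positive definite on $T$, because it is bounded below by expression (3.6). The right hand side is negative definite on the subspace $\{z\in T_0:y(z)=0\}$, whose dimension is the number of components of $\bar y$. This subspace meets $T$ only at the origin, so $\bar y$ has at most $g$ components.

It follows from the claim after equation (3.1) that, on $T$, expression (3.8) is a sum of squares of forms, each of which is in a sum of at most $g+1$ of the spaces $U_t$. The terms $\delta_t\|\eta_t\|^2$ have this property too. We represent each of these forms by a vector $v_l$ that is supported on the corresponding bags. Then the matrix (3.4) satisfies $z^TBz=z^TG^*z$ for all $z\in T$, as required. □

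To deduce the bound (1.5) we use the following theorem of Lardas, Protopapas, Thilikos and Zoros [14]. The number $\operatorname{sbn}(H)$ is the least $s$ for which there is a tree with bags of at most $s$ vertices, such that property (i) holds and the ends of every edge of $H$ lie in one bag or in two adjacent bags.

Such a tree has property (ii) for every problem in $\mathcal P(H,g)$. To see this, insert a midpoint in each edge of the tree, and extend the subtree of each subsystem to the midpoints of all its incident edges. The extended subtrees of the subsystems of a local constraint meet in pairs, so they have a common point, by the Helly property of subtrees. This point identifies the required bag or pair of bags. Therefore Theorems 1 and 2 give $w_2(H,g)\leqslant(g+1)\operatorname{sbn}(H)$.

Alternatively we may divide the subsystems as equally as possible between two adjacent bags. Then property (ii) has no exceptions, so $w_2(H,g)\leqslant\lceil r/2\rceil$, which completes the proof of the bound (1.5).

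## 4. Slow Convergence

In this section we construct problems for which large elements cannot be avoided. Brambles are used to defeat local consistency algorithms in constraint satisfaction by Atserias, Bulatov and Dalmau [3], and they serve a similar purpose here. We arrange that a separable quadratic is equal on $T$ to the square of a linear form that cannot be calculated from the variables of any one element.

**Theorem 3.** Let $\mathcal B_0,\mathcal B_1,\ldots,\mathcal B_{2g}$ be strict brambles of $H$, and let $w\geqslant1$ be such that no set of at most $w$ vertices covers $g+1$ of them. Then there are a constant $\rho>0$ and quadratic programming problems in $\mathcal P(H,g)$, depending on $\epsilon\in(0,1]$, such that $\chi(I)\to\infty$ as $\epsilon\to0$, and such that the inequality
$$\chi(B)\geqslant\rho\,\chi(I)\tag{4.1}$$
holds for every matrix $B$ of width $w$ that is positive definite on $T$. In particular $w_2(H,g)>w$.

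*Proof.* For each $a\in\{0,\ldots,2g\}$, each $\beta\in\mathcal B_a$ and each $j\in\beta$, we give subsystem $j$ a variable $x_{a\beta j}$. Any subsystem that remains empty is given one unconstrained variable.

The local constraints are $x_{a\beta i}=x_{a\beta j}$, where $(i,j)$ runs through the edges of a spanning tree of $\beta$. We let $t_{a\beta}$ denote one of the variables that are equated in this way, and we put
$$y_a=\sum_{\beta\in\mathcal B_a}t_{a\beta}.\tag{4.2}$$
There are $g$ further constraints, namely that the differences of order $g+1$ of the sequence $y_0,y_1,\ldots,y_{2g}$ are zero. All the constraints are linear and independent. They state that $y_a=\phi(a)$ for a polynomial $\phi$ of degree at most $g$. For $x\in T$ we let $\ell(x)$ be the coefficient of degree $g$ in $\phi$.

For each ordered pair $\beta,\beta'$ in $\mathcal B_a$ we choose a common vertex $j=j(\beta,\beta')$, and we define the separable objective function by the equation
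$$2F(x)=\frac1{(2g)!}\sum_{a=0}^{2g}(-1)^a\binom{2g}{a}\sum_{\beta,\beta'\in\mathcal B_a}x_{a\beta j}\,x_{a\beta'j}+\epsilon\|x\|^2.\tag{4.3}$$
On $T$ the inner sum is $\phi(a)^2$, so the outer sum is the difference of order $2g$ of the polynomial $\phi^2$, which is $(2g)!\,\ell(x)^2$. Therefore $x^*=0$, and we have the identity
$$z^TG^*z=\ell(z)^2+\epsilon\|z\|^2,\qquad z\in T.\tag{4.4}$$

Let $S$ be any set of at most $w$ subsystems. It covers at most $g$ of the brambles, so there is a monic polynomial $\phi$ of degree $g$ that vanishes at the indices of all the covered ones. From each remaining bramble $\mathcal B_a$ we take a member $\beta$ that is disjoint from $S$, and we give the value $\phi(a)$ to the variables $\{x_{a\beta j};\ j\in\beta\}$. All other variables are set to zero. Thus we obtain a vector $z_S$ with the properties
$$z_S\in T,\qquad\ell(z_S)=1,\qquad z_S=0\ \text{on the subsystems in }S.\tag{4.5}$$

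Fix $u\in T$ with $\ell(u)=1$, and let $\Gamma$ be the greatest of the numbers $\|u-z_S\|^2$. It is positive, because $S$ may contain a subsystem on which $u$ is non-zero. Hence the space $K=\{z\in T:\ell(z)=0\}$, which contains every $u-z_S$, has an orthonormal basis $e_1,\ldots,e_p$ with $p\geqslant1$. None of these quantities depends on $\epsilon$.

Now let $B=\sum_SB_S$, where $B_S$ is positive semi-definite and is supported on $S$. We scale $B$ so that
$$z^TBz\leqslant z^TG^*z\leqslant\chi(B)\,z^TBz,\qquad z\in T.\tag{4.6}$$
Because $B_Sz_S=0$, we have the bound
$$u^TB_Su=(u-z_S)^TB_S(u-z_S)\leqslant\Gamma\sum_{i=1}^pe_i^TB_Se_i.\tag{4.7}$$
We sum over $S$, and we note that expressions (4.4) and (4.6) give $e_i^TBe_i\leqslant\epsilon$. It follows that
$$1\leqslant u^TG^*u\leqslant\chi(B)\,u^TBu\leqslant\chi(B)\,\Gamma p\,\epsilon.\tag{4.8}$$

On the other hand, equation (4.4) shows that $\chi(I)=1+\|\ell\|^2/\epsilon$, where $\|\ell\|$ is the norm of $\ell$ on $T$. Hence inequality (4.1) holds with $1/\rho=\Gamma p\,(1+\|\ell\|^2)$. For small $\epsilon$ it excludes $\chi(B)=1$, so the last assertion follows from Theorem 1. □

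We combine this theorem with the work of Section 3 to obtain the main result.

**Theorem 4.** The bound (1.5) is attained in each of the following cases.

(a) For every graph, $w_2(H,0)=\operatorname{sbn}(H)$.

(b) If $H$ is a forest, which may have no edges, then $w_2(H,g)=\min[g+1,\lceil r/2\rceil]$.

(c) If $H$ has $2g+1$ vertex-disjoint subgraphs whose strict bramble numbers are all equal to $\operatorname{sbn}(H)$, then $w_2(H,g)=(g+1)\operatorname{sbn}(H)$.

In each case the conclusion of Theorem 3 holds for every positive integer $w<w_2(H,g)$.

*Proof.* Because of the bound (1.5), it is sufficient to supply the brambles for Theorem 3.

In case (a) we take a strict bramble whose smallest cover has $\operatorname{sbn}(H)$ vertices.

In case (b) we put $g'=\min[g,\lceil r/2\rceil-1]$, so $2g'+1\leqslant r$ and $\mathcal P(H,g')\subset\mathcal P(H,g)$. We take $2g'+1$ different vertices, and regard each one as a bramble with a single member. At least $g'+1$ vertices are needed to cover $g'+1$ of these brambles.

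In case (c) we take from each subgraph a strict bramble whose smallest cover has $\operatorname{sbn}(H)$ vertices. Because the subgraphs are disjoint, a set that covers $g+1$ of these brambles has at least $(g+1)\operatorname{sbn}(H)$ vertices. □

Case (c) occurs for all values of $g$ and $s=\operatorname{sbn}(H)$. For instance, take a chain of at least $4g+2$ groups of $s$ subsystems, where two subsystems are adjacent when they are in the same or in consecutive groups. Thus the effects of the local and the other constraints can multiply.

Large subsystems are not always needed for the lower bounds. The examples of case (b) have one variable in each subsystem. If $H$ is an $s\times s$ grid, one may use the bramble whose $i$-th member is the union of row $i$ and column $i$. It gives a problem that needs width at least $\lceil s/2\rceil$, although there are at most two variables in each subsystem and only one constraint on each edge.

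## 5. One-Step Convergence

Equation (2.2) leaves much less freedom in $B$ than equation (2.3). We find that the cost of this restriction depends on the number of subsystems that can occur in a single constraint. We let $\omega(H)$ be the number of vertices in a largest clique of $H$.

**Theorem 5.** If $g\geqslant1$, then $w_1(H,g)=r$ for every graph $H$. If $g=0$, then we have the bounds
$$\max[\operatorname{sbn}(H),\omega(H)]\leqslant w_1(H,0)\leqslant\max[\operatorname{sbn}(H),\omega(H)+1].\tag{5.1}$$

*Proof.* The matrix (1.4) shows that width $r$ is always sufficient, and Theorem 1 gives $w_1\geqslant w_2$. The lower bounds will follow if we show that width $q$ is needed whenever $q\geqslant2$ subsystems are allowed to share a constraint.

We give each subsystem one variable, and we consider the problem
$$\text{minimize}\ \ \tfrac12\Big(-\gamma x_1^2+\sum_{j=2}^rx_j^2\Big)\quad\text{subject to}\quad a^Tx\equiv x_1+\cdots+x_q=0,\tag{5.2}$$
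where $1/\gamma=q-1+1/q$. Second order sufficiency holds because $(q-1)\gamma<1$. The only symmetric solutions of equation (2.2) are the matrices $B=G^*+\tau aa^T$.

Let $v$ have the components $v_1=-1$ and $v_2=\cdots=v_q=\gamma$, the others being zero. Then $v^TBv=\gamma^2(\tau-q)/q^2$, so $B$ is positive semi-definite only if $\tau\geqslant q$.

If $B$ has width $q-1$, it is a sum of matrices $uu^T$, where each $u$ has at most $q-1$ non-zero components. By applying the Cauchy-Schwarz inequality to each $a^Tu$, we obtain the condition
$$a^TBa\leqslant(q-1)\sum_{j=1}^qB_{jj}.\tag{5.3}$$
Writing $\sigma=q-1-\gamma$, this condition is $\sigma+\tau q^2\leqslant(q-1)(\sigma+\tau q)$. It gives $\tau q\leqslant(q-2)\sigma<q^2$, which contradicts $\tau\geqslant q$.

It remains to prove the upper bound in expression (5.1). For a problem in $\mathcal P(H,0)$, let $B$ be the matrix (3.4), where $B-\epsilon I$ has width $\operatorname{sbn}(H)$. Let $P$ be the orthogonal projection onto $T$. Because $P(B-G^*)P=0$, the matrix $B-G^*$ is the symmetric part of $(I-P)(B-G^*)(I+P)$. Therefore it has the form
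$$B-G^*=NW^T+WN^T.\tag{5.4}$$
Let $n_i$ be the $i$-th column of $N$. Split the $i$-th column of $W$ into the sum $\sum_ju_{ij}$, where $u_{ij}$ is supported on subsystem $j$. Then we have the identity
$$G^*+\tau NN^T=(B-\epsilon I)+\frac\tau r\sum_{i=1}^m\sum_{j=1}^r\Big(n_i-\frac r\tau u_{ij}\Big)\Big(n_i-\frac r\tau u_{ij}\Big)^T+\Big(\epsilon I-\frac r\tau\sum_{i=1}^m\sum_{j=1}^ru_{ij}u_{ij}^T\Big).\tag{5.5}$$
Each term of the first double sum involves at most $\omega(H)+1$ subsystems. The last bracket is block diagonal, and it is positive definite when $\tau$ is large. Hence the matrix (1.4), which satisfies equation (2.2), is positive definite and has the required width. □

Thus the two rates need the same width when all constraints are local and $\operatorname{sbn}(H)>\omega(H)$. When $H$ is a forest, $g=1$ and $r\geqslant3$, however, the widths are $r$ and $2$.

## 6. Further Considerations

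Separability is the reason why the members of a bramble are required to intersect. If the objective function can couple adjacent subsystems, then tree-width takes the place of the strict bramble number. We say that a symmetric matrix has *pattern* $H$ if its blocks are zero for all pairs of distinct non-adjacent subsystems.

**Theorem 6.** Let the class $\mathcal P(H,0)$ be enlarged by allowing $F$ to include terms that depend on two adjacent subsystems. Then the least sufficient width is $\operatorname{tw}(H)+1$, both for one-step and for two-step superlinear convergence. Moreover, $\operatorname{tw}(H)+1$ is the least $w$ such that, for all sizes of the subsystems, every positive definite matrix with pattern $H$ has width $w$.

*Proof.* Block Cholesky factorization along a tree decomposition shows that every positive definite matrix with pattern $H$ has width $\operatorname{tw}(H)+1$, which is the chordal decomposition of [1] and [11]. This remark applies to the matrix (1.4) when $\tau$ is large.

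Seymour and Thomas [16] prove that $H$ has a family of connected sets, any two of which meet or are joined by an edge, that cannot be covered by $\operatorname{tw}(H)$ vertices. We use this family in the proof of Theorem 3, with $g=0$. When $\beta$ and $\beta'$ are disjoint, the two factors in expression (4.3) are taken from the ends of an edge that joins them. The rest of that proof is unchanged. Therefore, for small $\epsilon$, no matrix of width $\operatorname{tw}(H)$ satisfies equation (2.3). In particular the matrix (1.4) of this example, which has pattern $H$, does not have width $\operatorname{tw}(H)$. □

The freedom in the sizes of the subsystems is essential to Theorem 6. Consider the Wagner graph, whose vertices are the integers modulo 8, where $i$ is adjacent to $i\pm1$ and $i+4$. Its tree-width is four. We show that, with one variable per vertex, every positive definite matrix with this pattern has width four, instead of needing five.

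Three Cholesky steps at the vertices $0$, $2$ and $5$ remove terms $aa^T$, $bb^T$ and $cc^T$ of width four. They leave a positive definite matrix $A$ on the indices $\{1,3,4,6,7\}$. Suppose that $A$ does not have width four. By separating it from the closed cone of matrices that do, we find a symmetric $X$ with $\operatorname{tr}(XA)<0$ whose proper principal submatrices are positive definite. Then $X$ has four positive eigenvalues and one negative one, so the diagonal of $X^{-1}$ is negative.

After scaling $X$, we can write $A=VV^T$, where $V^TXV=\operatorname{diag}(\mu_1,\ldots,\mu_4,-1)$, each $\mu_j$ is positive, and $\sum_j\mu_j<1$. The condition on $X^{-1}$ states that every row $v$ of $V$ satisfies $\sum_{j\leqslant4}v_j^2/\mu_j<v_5^2$, which implies $\sum_{j\leqslant4}v_j^2<v_5^2$. We change the signs of the variables so that each $v_5$ is positive, and then all the elements of $A$ are positive. However, these elements include the numbers
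$$\begin{gathered}A_{17}=-a_1a_7,\quad A_{47}=-a_4a_7,\quad A_{14}=-a_1a_4-c_1c_4,\\A_{13}=-b_1b_3,\quad A_{36}=-b_3b_6,\quad A_{16}=-b_1b_6-c_1c_6.\end{gathered}\tag{6.1}$$
The first line implies $c_1c_4<0$ and the second implies $c_1c_6<0$. Hence $A_{46}=-c_4c_6$ is negative, which is a contradiction.

Partitioned methods sometimes let an element depend on a few linear combinations of the variables. If a finite list of such elements is fixed before $F$ is known, then $g$ combinations per element are not sufficient in general. Take the example of case (b) with $r=2g+1\geqslant3$, where $T$ is the space of polynomials of degree at most $g$. The combinations of each element all vanish at some non-zero polynomial in $T$, and we can choose a real number $\xi$ that is a zero of none of these polynomials. By Lagrange interpolation, $\phi(\xi)^2$ is a linear combination of $\phi(0)^2,\ldots,\phi(2g)^2$, so it is the restriction to $T$ of a separable quadratic. Therefore the proof of Theorem 3 applies with $\ell=\phi(\xi)$.

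The lower bounds of Section 5 depend on the use of the basic subproblem (1.2). Suppose that $B$ has the form (5.4), and that $\nabla F(x)$ is replaced by $\nabla F(x)+Wc(x)$. Then the expansion of Section 2 shows that $N^T(e+d)$ and $Z^TG^*(e+d)$ are $o(\|e\|)$, so one-step convergence is restored. Thus the matrices of Theorem 2 can give the faster rate, at the price of holding the second derivative information $W$ outside $B$.

Several questions remain. We have not found $w_2(H,g)$ for every graph when $g\geqslant1$, nor closed the gap of one in expression (5.1), nor found the thresholds when the sizes of the subsystems are prescribed. Our lower bounds do not exclude superlinear convergence from matrices that vary cyclically or that depend on the current search direction. Finally, Theorem 2 assumes that $G^*$ is known, and it may generate many elements when $g\geqslant1$. It would be useful to have an updating formula that finds suitable elements from first derivatives.

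## References

[1] J. Agler, J. W. Helton, S. McCullough and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern", *Linear Algebra and its Applications,* Vol. 107 (1988) pp. 101–149.

[2] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method", *Annals of the Institute of Statistical Mathematics,* Vol. 11 (1959) pp. 1–16.

[3] A. Atserias, A. Bulatov and V. Dalmau, "On the power of $k$-consistency", in *Automata, Languages and Programming, Lecture Notes in Computer Science 4596* (Springer-Verlag, Berlin, 2007) pp. 279–290.

[4] G. Blekherman, S. S. Dey, K. Shu and S. Sun, "Hyperbolic relaxation of $k$-locally positive semidefinite matrices", *SIAM Journal on Optimization,* Vol. 32 (2022) pp. 470–490.

[5] G. Blekherman, R. Sinn and M. Velasco, "Do sums of squares dream of free resolutions?", *SIAM Journal on Applied Algebra and Geometry,* Vol. 1 (2017) pp. 175–199.

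[6] E. G. Boman, D. Chen, O. Parekh and S. Toledo, "On factor width and symmetric H-matrices", *Linear Algebra and its Applications,* Vol. 405 (2005) pp. 239–248.

[7] R. H. Byrd, "An example of irregular convergence in some constrained optimization methods that use the projected Hessian", *Mathematical Programming,* Vol. 32 (1985) pp. 232–237.

[8] D. Eisenbud, M. Green, K. Hulek and S. Popescu, "Small schemes and varieties of minimal degree", *American Journal of Mathematics,* Vol. 128 (2006) pp. 1363–1389.

[9] J. Frey, D. Kiessling, K. Baumgärtner and M. Diehl, "Anderson acceleration for linearly converging SQP-type methods", arXiv:2604.14803 (2026).

[10] A. Griewank and Ph. L. Toint, "Partitioned variable metric updates for large structured optimization problems", *Numerische Mathematik,* Vol. 39 (1982) pp. 119–137.

[11] A. Griewank and Ph. L. Toint, "On the existence of convex decompositions of partially separable functions", *Mathematical Programming,* Vol. 28 (1984) pp. 25–49.

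[12] N. Johnston, S. Moein, R. Pereira and S. Plosker, "Absolutely $k$-incoherent quantum states and spectral inequalities for the factor width of a matrix", *Physical Review A,* Vol. 106 (2022) 052417.

[13] K. Kozawa, Y. Otachi and K. Yamazaki, "Lower bounds for treewidth of product graphs", *Discrete Applied Mathematics,* Vol. 162 (2014) pp. 251–258.

[14] E. Lardas, E. Protopapas, D. M. Thilikos and D. Zoros, "On strict brambles", *Graphs and Combinatorics,* Vol. 39 (2023) Article 24.

[15] M. J. D. Powell, "Variable metric methods for constrained optimization", in *Mathematical Programming: The State of the Art,* eds. A. Bachem, M. Grötschel and B. Korte (Springer-Verlag, Berlin, 1983) pp. 288–311.

[16] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width", *Journal of Combinatorial Theory, Series B,* Vol. 58 (1993) pp. 22–33.

[17] R. Verschueren, M. Zanon, R. Quirynen and M. Diehl, "A sparsity preserving convexification procedure for indefinite Hessians arising in direct optimal control", *SIAM Journal on Optimization,* Vol. 27 (2017) pp. 2085–2109.

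[18] Y. Zheng, A. Sootla and A. Papachristodoulou, "Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization", *IEEE Transactions on Automatic Control,* Vol. 68 (2023) pp. 943–958.
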